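\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\e}{\mathbf{e}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{alg}{Algorithm}

\begin{document}

\title[The Optimal Tradeoff for Approximate MCMC]{The Optimal Bias-Variance Tradeoff for Approximate MCMC, with Applications to Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Approximate MCMC offers a choice among kernels that differ in cost and accuracy. Pillai and Smith bounded the error attainable on a fixed budget by averaging along one well-chosen kernel. We determine, up to universal constants, the worst-case cost of reaching a given mean squared error by any procedure that can simulate the kernels. The answer is an explicit integral over scales, and it applies to any finite family of small perturbations. Under the hypotheses of Pillai and Smith, it replaces their rate $M^{-2\min(1,c_2)/(2+c_1)}$ in the budget $M$ by the minimax rate $M^{-2c_2/(c_1+\max(1,2c_2))}$. This is polynomially faster unless $c_2=1$, and for $c_2<1$ no ergodic average attains it. We also use perturbation bounds to obtain the optimal rate $M^{-1}$ from subsampling Metropolis-Hastings when the data set is larger than the budget.
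\end{abstract}

\maketitle

\section{Introduction}

When one step of a Markov chain Monte Carlo (MCMC) algorithm is expensive, it is natural to simulate a cheaper kernel that is close to the intended one. For example, the likelihood of a large data set can be estimated from a subsample \cite{KCW}. There is usually a whole family of such approximations. The crude ones allow long runs but are biased, while the accurate ones exhaust the budget in a few steps.

The main theorem of Pillai and Smith \cite[Theorem 4]{PS} quantifies this tradeoff. Their $n$th kernel costs $n^{1+c_1}$ per step and is within $O(n^{-c_2})$ of a rapidly mixing reference kernel in total variation. Under the stationary law of the reference kernel, the function $f$ of interest has variance $O(1/n)$ and bias $O(n^{-c_2})$. With budget $M$ and $n\approx M^{1/(2+c_1)}$, they bound the mean squared error (MSE) of the ergodic average by\footnote{We disregard an additive constant in the last display of their theorem, which appears to be a misprint.}
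\begin{equation}\label{EqPS}
O\big(M^{-2\min(1,c_2)/(2+c_1)}\big).
\end{equation}
They also ask how well the best use of a budget can be understood through perturbation bounds alone. In this note we find the best guarantee that such hypotheses can support.

\subsection{Our Contribution}

Our main result, Theorem \ref{ThmMain}, allows arbitrary costs, mixing times, perturbation sizes, variances and biases. It shows that the minimax cost of reaching MSE $\epsilon^2$ is
\[
\int_\epsilon^1 W(r)\,\frac{dr}{r},
\]
up to universal constant factors in the cost and in $\epsilon$. Here $W(r)$ is an explicit expression for the price of one run that is accurate to order $r$ with constant probability. The upper bound uses a fixed schedule of independent runs. The lower bound covers every procedure that simulates the kernels, including those that adaptively switch kernels, choose starting points and decide when to stop.

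Under the hypotheses of \cite{PS}, the minimax MSE is therefore of order
\begin{equation}\label{EqRho}
M^{-\rho},\qquad \rho=\frac{2c_2}{c_1+\max(1,2c_2)},
\end{equation}
until it reaches the squared bias of the best kernel in the family. This exponent is strictly larger than the one in \eqref{EqPS} for all $c_1>0$ and $c_2\ne1$. The gain cannot in general be had by retuning $n$. Take $(c_1,c_2)=(1,\frac12)$, the values that \cite{PS} give for subsampling up to logarithms. Then \eqref{EqPS} is $M^{-1/3}$, no ergodic average can guarantee better than $M^{-2/5}$, and the optimal rate is $M^{-1/2}$.

Our second result, Theorem \ref{ThmSub}, concerns the wide-tailed subsampling kernel of \cite{PS} itself. For regular models, running it at a sequence of scales gives MSE $O(1/M)$ for every data size $N\geq M$. This rate is optimal among all algorithms when $M\ll N$.

\subsection{Guide to the Paper}

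Section \ref{SecNot} fixes notation and the computational model. Section \ref{SecTech} constructs our estimator and states the tools for the lower bound. Section \ref{SecMain} contains the tradeoff theorem and the application to subsampling. Section \ref{SecOther} discusses simpler estimators, weaker mixing assumptions and open questions. Proofs are collected in the Appendix.

\subsection{Related Literature}

Perturbation bounds for uniformly ergodic chains appear in \cite{Mit,AFEB}, and were extended to geometrically ergodic chains in \cite{RS,JM,NR}; see \cite{RSQ} for a survey. Sharper bounds for Gibbs samplers with spatial structure are given in \cite{LSZ}. These papers bound the error of a given approximate chain. After \cite{PS}, the work closest to ours is \cite{JMMD}. It selects the best single approximation for a budget, and shows that its bounds are sharp up to constants for ergodic averages. The lower bounds of \cite{JPS} concern subsampling chains whose stationary law is close to the full posterior. We know of no earlier result that optimizes over all uses of a family of approximate kernels.

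Several of our tools come from other areas. For independent data with variance $\sigma^2$ and contamination level $\eta$, it is well known that truncation achieves the optimal error $\sigma\sqrt\eta$; see \cite{LM}, and see \cite{CLC} for samples with unequal contamination levels. Medians of independent runs are used for MCMC in \cite{NP}. Combining confidence intervals of different widths is a form of Lepski's method, as in \cite{DLLO}. Demanding more confidence at coarser scales, to avoid a logarithmic loss in MSE, is familiar from phase estimation \cite{Hig}. Our lower bound starts from the change-of-measure argument for bandits \cite{KCG}, which \cite{Poi} applies to biased sources with different costs at one confidence level. What we add is the integral formula: an estimator that pays for each scale only once, and a matching argument that the costs of the scales must add.

\section{Notation}\label{SecNot}

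We write $\|\cdot\|_{\TV}$ for total variation distance, normalized to be at most $1$, and $\KL$ for Kullback-Leibler divergence. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

A \emph{specification} is a finite set $I$ together with, for each $i\in I$, a cost $\kappa_i>0$ and numbers $\tau_i\in\mathbb N$, $\sigma_i\in(0,1]$ and $\delta_i,b_i\ge0$. Fix a Polish space $\Omega$ and a measurable $f:\Omega\to[0,1]$. An \emph{instance} consists of a target value $\mu=\pi(f)\in[0,1]$, reference kernels $K_i$ with stationary laws $\pi_i$, and approximate kernels $\tilde K_i$, subject to:

\begin{assumption}[Perturbation Bounds]\label{AssMain}
For every $i\in I$,
\begin{align}
\sup_x\|K_i^{\tau_i}(x,\cdot)-\pi_i\|_{\TV}&\le\tfrac14, &
\sup_x\|\tilde K_i(x,\cdot)-K_i(x,\cdot)\|_{\TV}&\le\delta_i,\label{EqA1}\\
\Var_{\pi_i}(f)&\le\sigma_i^2, & |\pi_i(f)-\mu|&\le b_i.\label{EqA2}
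\end{align}
\end{assumption}

No kernel is assumed to be reversible. A \emph{procedure} knows $\Omega$, $f$ and the specification. At each step it chooses $i\in I$ and $x\in\Omega$, pays $\kappa_i$, and receives a fresh draw from $\tilde K_i(x,\cdot)$. Its choices may depend on earlier draws and on auxiliary randomness. It eventually stops and reports an estimate $\hat\mu$.

The \emph{minimax cost} $M^*(\epsilon)$ is the infimum of those $M$ for which, for every $(\Omega,f)$, some procedure has expected cost at most $M$ and $\E(\hat\mu-\mu)^2\le\epsilon^2$ on all instances. The \emph{minimax risk} $R^*(M)$ is the infimum of the values $\epsilon^2$ attainable in this sense at cost $M$.

Our results are stated in terms of
\[
\eta_i=\tau_i\delta_i,\qquad
\beta_i=b_i+\min(\eta_i,\sigma_i\sqrt{\eta_i}),\qquad
w_i(r)=\kappa_i\tau_i\max\Big(1,\frac{\sigma_i^2}{r^2}\Big).
\]
We will see that $\beta_i$ is the finest accuracy that kernel $i$ can deliver, and that $w_i(r)$ is its price for accuracy $r\geq\beta_i$. For $h>0$, let
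\[
A_h(r)=\{i:\beta_i\le r,\ \eta_i\le h\},\qquad
W_h(r)=\min_{i\in A_h(r)}w_i(r),\qquad
\J_h(\epsilon)=\int_\epsilon^1W_h(r)\frac{dr}{r}.
\]
Here $\min\emptyset=\infty$, and $\J_h(\epsilon)=0$ for $\epsilon\ge1$. The function $W_h$ is nonincreasing.

\section{Technical Results}\label{SecTech}

\subsection{Convergence of Robust Estimates}

A perturbation in total variation can occasionally send a chain to points where $f$ is far from its mean. When $\sigma_i$ is small, these rare visits can dominate the MSE of an average. Our first estimator limits their effect.

\begin{alg}[One Scale]\label{AlgOne}
The input is $i\in I$ and $r>0$. Set $u=\max(1,\sigma_i/r)$ and $k=\lceil u^2\rceil$. All runs use $\tilde K_i$, are independent, and start from an arbitrary fixed point.
\begin{enumerate}
\item Make $1025$ runs of length $\tau_i$. Let $z$ be the median of $f$ at their endpoints.
\item Let $g(x)$ be the point of $[z-5\sigma_iu,z+5\sigma_iu]$ nearest to $f(x)$.
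\item Make one more run $\{\tilde X_t\}$, and return $Z=k^{-1}\sum_{t=1}^kg(\tilde X_{t\tau_i})$.
\end{enumerate}
\end{alg}

\begin{lemma}[Error at One Scale]\label{LemOne}
Algorithm \ref{AlgOne} costs at most $1027\,w_i(r)$. There is a universal constant $C_0\ge1$ such that, for $i\in A_{1/8}(r)$,
\[
\P[|Z-\mu|>C_0r]\le2^{-8}.
\]
\end{lemma}

To control the MSE we could take the median of $O(\log(1/r))$ copies of $Z$. This can be wasteful, because cheaper kernels suffice to detect large errors. We use one estimate at each scale instead.

\begin{alg}[All Scales]\label{AlgAll}
The input is $r_0\in(0,\frac12]$. Set $r_j=2^jr_0$ and $L=\max\{j:r_j\le1\}$.
\begin{enumerate}
\item Independently for $1\le j\le L$, obtain $Z_j$ from Algorithm \ref{AlgOne} at scale $r_j$, using a kernel that attains $W_{1/8}(r_j)$.
\item Let $U_j$ be the closed interval of radius $C_0r_j$ centered at a median of $Z_1,\dots,Z_j$. Let $U_{L+1}=[0,1]$.
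\item Starting from $0$, project successively onto $U_1,U_2,\dots,U_{L+1}$. Return the result $\hat\mu$.
\end{enumerate}
\end{alg}

\begin{lemma}[Error across Scales]\label{LemAll}
If $\J_{1/8}(r_0)<\infty$, then Algorithm \ref{AlgAll} has deterministic cost at most $1500\,\J_{1/8}(r_0)$, and $\E(\hat\mu-\mu)^2\le32C_0^2r_0^2$.
\end{lemma}

\subsection{Limits on Information}

For the lower bound we compare a single base instance with one alternative at each scale. Using the same base instance throughout lets us add up the resulting constraints.

\begin{lemma}[Hard Instances]\label{LemHard}
Let $\Omega=[0,1]^2$ and $f(y,v)=y$. For any specification there is a base instance, with target $\frac12$ and approximate kernels $\tilde K_i$, that has the following property. For all $r,v\in(0,1]$ there is an instance with target $\frac12+\frac r{16}$ and approximate kernels $\tilde K_i'$ such that
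\begin{equation}\label{EqKL}
\KL\big(\tilde K_i(x,\cdot)\,\|\,\tilde K_i'(x,\cdot)\big)\le\frac{3\kappa_i}{w_i(r)}\,\mathbf 1_{i\in A_3(r)}
\end{equation}
for all $i\in I$ and all $x\ne(\frac12+\frac r{16},v)$. In all these instances, the $i$th reference kernel has mixing time exactly $\tau_i$.
\end{lemma}

One kernel can be informative at many scales. The next lemma shows that sharing kernels between scales saves at most a constant factor.

\begin{lemma}[Costs Add over Scales]\label{LemLP}
Let $r_0>0$ and $r_j=2^jr_0$. Suppose that the numbers $m_i\ge0$ satisfy
\begin{equation}\label{EqLP}
\sum_{i\in A_3(r_j)}\frac{m_i}{w_i(r_j)}\ge j,\qquad 1\le j\le L.
\end{equation}
Then $\sum_{j=1}^LW_3(r_j)\le6\sum_im_i$.
\end{lemma}

\section{The Optimal Tradeoff and Applications to Subsampling}\label{SecMain}

\subsection{General Tradeoff Theorem}

The preceding lemmas yield our main theorem.

\begin{thm}[Minimax Cost of Approximate MCMC]\label{ThmMain}
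There is a universal constant $C$ such that, for every specification and every $0<\epsilon\le1$,
\[
\frac1{13}\,\J_3(128\,\epsilon)\ \le\ M^*(\epsilon)\ \le\ C\,\J_{1/8}(\epsilon/C).
\]
The upper bound is achieved by Algorithm \ref{AlgAll}. If no $\eta_i$ lies in $(\frac18,3]$, and in particular if $\tau_i\delta_i\le\frac18$ for all $i$, then $\J_3=\J_{1/8}$.
\end{thm}

The theorem of \cite{PS} uses only kernels with $\tau_i\delta_i\le\frac9{128}$, so the two bounds match throughout that range. Its hypotheses imply Assumption \ref{AssMain} with $I=\{1,\dots,N\}$ and
\begin{equation}\label{EqSpec}
\kappa_n=n^{1+c_1},\qquad\tau_n=\tau,\qquad\sigma_n^2=\min(1,C''/n),\qquad\delta_n=b_n=C'''n^{-c_2},
\end{equation}
where $\tau=\lfloor C'\tau_{\mathrm{mix}}\rfloor$ in their notation.

\begin{cor}[Optimal Convergence Rates]\label{CorRate}
For the specification \eqref{EqSpec} with $c_1,c_2>0$, and all $M,N\ge1$,
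\[
R^*(M)\asymp M^{-\rho}+N^{-2c_2},
\]
where $\rho$ is given by \eqref{EqRho}. The constants depend only on $c_1,c_2,C'',C'''$ and $\tau$.
\end{cor}

\begin{remark}
The term $N^{-2c_2}$ is the squared bias of the last kernel. The same floor is implicit in \eqref{EqPS}, whose choice of $n$ requires $N\ge M^{1/(2+c_1)}$. Pillai and Smith also bound the mixing times of the reference kernels from below. By the last sentence of Lemma \ref{LemHard}, our lower bound holds with that hypothesis included.
\end{remark}

\subsection{Subsampling Metropolis-Hastings}

Let $\Theta=[0,1]^d$ with the supremum norm $|\cdot|$. Given a prior density $p$ and log-likelihoods $\ell_1,\dots,\ell_N$ with average $\bar\ell$, the posterior is $\pi(\theta)\propto p(\theta)e^{N\bar\ell(\theta)}$. Evaluating one $\ell_i$ at one point costs one unit.

\begin{assumption}[Growth near the Mode]\label{AssSub}
There are known constants $B\ge1$ and $0<\gamma<2\alpha$, and an unknown $\hat\theta\in\Theta$, such that for all $\theta\in\Theta$ we have $B^{-1}\le p(\theta)\le B$,
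\[
B^{-1}|\theta-\hat\theta|^\alpha\le\bar\ell(\hat\theta)-\bar\ell(\theta)\le B|\theta-\hat\theta|^\alpha,
\qquad
\frac1N\sum_{i=1}^N\big(\ell_i(\theta)-\ell_i(\hat\theta)\big)^2\le B|\theta-\hat\theta|^\gamma.
\]
\end{assumption}

The regular case is $\alpha=\gamma=2$. It arises, for example, when the $\ell_i$ are uniformly Lipschitz and $\bar\ell$ is $C^2$ with a unique, interior, nondegenerate global maximum. The assumption requires neither concavity nor differentiability.

Let $Q\subset\Theta$ be a closed axis-parallel cube of side $s$. For constants $\lambda,\tau$ depending only on $(B,\alpha,d)$, which are chosen in the proof, set
\[
n=\lambda s^{-\alpha},\qquad m=\min\big(N,\lceil256B\tau^2n^2s^\gamma\rceil\big).
\]
The kernel $\tilde K_Q$ moves from $\theta\in Q$ as follows. It proposes $\theta'$ uniformly from $\theta+[-s,s]^d$, and rejects if $\theta'\notin Q$. Otherwise it samples a set $S$ of $m$ indices without replacement and accepts with probability
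\[
\min\Big\{1,\ \frac{p(\theta')}{p(\theta)}\exp\Big(\frac nm\sum_{i\in S}\big(\ell_i(\theta')-\ell_i(\theta)\big)\Big)\Big\}.
\]
This is the wide-tailed subsampling kernel of \cite[Algorithm 5]{PS}, restricted to $Q$. A random walk with small steps needs a good starting point, so we now visit the scales from coarse to fine.

\begin{alg}[Subsampling on Shrinking Cubes]\label{AlgSub}
The input is an integer $L\geq0$. Set $Q_0=\Theta$. For $j=0,\dots,L-1$:
\begin{enumerate}
\item Make $384(L-j)$ independent runs of $\tilde K_{Q_j}$, each of length $\tau$, from the center of $Q_j$. Let $z$ be a coordinatewise median of their endpoints.
\item Let $Q_{j+1}\subset Q_j$ be a cube of side $2^{-j-1}$ containing $\{\theta\in Q_j:|\theta-z|\le2^{-j-2}\}$.
\end{enumerate}
Return the value $\hat\mu$ of $f$ at the center of $Q_L$.
\end{alg}

\begin{thm}[Convergence Rates for Subsampling]\label{ThmSub}
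Let Assumption \ref{AssSub} hold and let $f$ be $1$-Lipschitz. For every $M\ge1$ there is an $L$ for which Algorithm \ref{AlgSub} costs at most $M$ and
\[
\E(\hat\mu-\pi(f))^2\le C\big(M^{-2/(2\alpha-\gamma)}+N^{-2/\alpha}\big),
\]
where $C=C(B,\alpha,\gamma,d)$. In the regular case, the MSE is $O(1/M)$ for all $M\le N$.

Conversely, let $d=1$, $B=\alpha=\gamma=2$ and $f(\theta)=\theta$. There is a universal $c>0$ such that, for $1\le M\le cN$, every algorithm making at most $M$ evaluations has MSE at least $c/M$ for some model and data set satisfying Assumption \ref{AssSub}.
\end{thm}

\begin{remark}
For smooth convex problems the rate $1/M$ is classical in stochastic approximation \cite{PJ}, and restarting on shrinking regions is a standard device in stochastic optimization. Like those methods, Algorithm \ref{AlgSub} works by locating the mode. The point of Theorem \ref{ThmSub} is that an uncorrected subsampling chain, analyzed by a total variation perturbation bound, already gives the optimal rate. The subsampling bound of \cite{PS} takes $m$ of order $n^2\log n$ so that the perturbation tends to zero. Medians only need it to be below a constant, and in the regular case this allows $m=O(n)$.
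\end{remark}

\section{Other Analyses and Future Work}\label{SecOther}

\subsection{Sharpness of Simpler Methods}

We first show that averaging, and more generally relying on one kernel, can be suboptimal.

\begin{example}[Averages Lose a Power of $M$]
Consider \eqref{EqSpec} with $c_2<1$. Let $\Omega=\{0,1\}$, $f(x)=x$ and $\mu=0$. Let $K_n$ always move to $0$, and let $\tilde K_n(x,\cdot)$ be Bernoulli with mean $\delta=\min(\frac12,\delta_n)$. The average of any $T\le M/n^{1+c_1}$ consecutive outputs has MSE
\[
\delta^2+\frac{\delta(1-\delta)}T\ge c\Big(n^{-2c_2}+\frac{n^{1+c_1-c_2}}M\Big)\ge c\,M^{-2c_2/(1+c_1+c_2)}.
\]
Since $1+c_2>\max(1,2c_2)$, this is polynomially larger than $M^{-\rho}$ for every choice of $n$ and of burn-in.
\end{example}

\begin{example}[One Kernel Loses a Logarithm]
Consider \eqref{EqSpec} with $c_2\le\frac12$, and apply Theorem \ref{ThmMain} to the single kernel $n$. For small $\epsilon$, reaching MSE $\epsilon^2$ requires $\beta_n\le128\epsilon$ and a cost of at least $\frac1{13}\kappa_n\log\frac1{128\epsilon}\ge c\,\epsilon^{-2/\rho}\log\frac1\epsilon$. The optimal cost $\epsilon^{-2/\rho}$ is thus out of reach of every estimator based on one kernel fixed in advance.
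\end{example}

\begin{example}[When One Kernel Is Enough]
Suppose, as in \cite{JMMD}, that all kernels approximate the same exact kernel and that nothing is known about the variance. Then $b_i=0$, $\sigma_i=1$ and $\tau_i=\tau$. In this case the instances built for Lemma \ref{LemHard} also have a common reference kernel, so the lower bound applies. If all $\eta_i\le\frac18$, then $W(r)=\tau r^{-2}\min\{\kappa_i:\tau\delta_i\le r\}$, and for $\epsilon\le\frac12$,
\[
W(2\epsilon)\log2\le\J(\epsilon)\le\tfrac12W(\epsilon).
\]
This is the cost of one well-tuned ergodic average \cite{JMMD}. That paper suggests improving the approximation gradually along the run. In the worst case, doing so gains only constant factors in cost and accuracy.
\end{example}

\subsection{Beyond Uniform Ergodicity}

Given a warm start, a version of the upper bound needs only $L^2$ mixing and a perturbation that is small on average.

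\begin{prop}[Non-Uniform Bounds]\label{PropWarm}
Replace \eqref{EqA1} by
\[
\Var_{\pi_i}(K_i^{\tau_i}g)\le\tfrac14\Var_{\pi_i}(g)\ \text{ for all }g\in L^2(\pi_i),\qquad
\int\|\tilde K_i(x,\cdot)-K_i(x,\cdot)\|_{\TV}\,\pi_i(dx)\le\delta_i.
\]
Suppose that for each $i$ we can draw from some law $\nu_i\le H\pi_i$ at cost $\kappa_i\tau_i$. Then the upper bound of Theorem \ref{ThmMain} holds with $C=C(H)$ and with $\beta_i$ replaced by $b_i+\sigma_i\sqrt{\eta_i}$. For \eqref{EqSpec} with $c_2\le1$, the upper bound of Corollary \ref{CorRate} is unchanged.
\end{prop}

\begin{remark}[Open Questions]
Our estimator needs the bounds in the specification, and we have not tried to make its constants practical. What is the price of not knowing these bounds? Also, the lower bound in Theorem \ref{ThmMain} treats the kernels as simulators. It does not cover methods that evaluate transition densities or draw from a coupling of several kernels. What replaces $\J$ when such a coupling is available?
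\end{remark}

\appendix
\section{Proofs of Technical Results}

\subsection{Proofs for Section \ref{SecTech}}

\begin{proof}[Proof of Lemma \ref{LemOne}]
We drop the index $i$, so that $\pi$ stands for $\pi_i$ in this proof. The cost is $\kappa\tau(1025+k)\le1027\kappa\tau u^2=1027\,w(r)$.

Let $P=K^\tau$ and $\tilde P=\tilde K^\tau$. Telescoping gives $\|\tilde P(x,\cdot)-P(x,\cdot)\|_{\TV}\le\eta\le\frac18$. Any two rows of $P$ are within $\frac12$ in total variation, so any two rows of $\tilde P$ are within $\frac34$. Hence $\tilde P$ has a unique stationary law $\tilde\pi$, and $\|\tilde P^t(x,\cdot)-\tilde\pi\|_{\TV}\le(\frac34)^t$. From $\tilde\pi-\pi=\tilde\pi(\tilde P-P)+(\tilde\pi-\pi)P$ we obtain
\begin{equation}\label{EqStat}
\|\tilde\pi-\pi\|_{\TV}\le2\eta.
\end{equation}

The endpoint of each preliminary run has law within $\frac38$ of $\pi$. By Chebyshev's inequality, its $f$-value is further than $4\sigma$ from $\pi(f)$ with probability at most $\frac38+\frac1{16}=\frac7{16}$. Hoeffding's inequality then gives
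\begin{equation}\label{EqPilot}
\P[|z-\pi(f)|>4\sigma]\le e^{-1025/128}<2^{-9}.
\end{equation}
From now on, condition on a value of $z$ with $|z-\pi(f)|\le4\sigma$.

The oscillation $D=\sup g-\inf g$ is at most $\min(1,10\sigma u)$, and $\sigma\le ru$. Since $\beta\le r$, either $\eta\le r$ or $\sigma\sqrt\eta\le r$. In the first case $\eta D\le r$. In the second case $\eta\le u^{-2}$, and so $\eta D\le10\sigma/u\le10r$. Thus
\begin{equation}\label{EqD}
\eta D\le10r,\qquad D\le10ru^2.
\end{equation}

The truncation interval contains $[\pi(f)-\sigma u,\pi(f)+\sigma u]$. Therefore
\[
|g-f|\le\big(|f-\pi(f)|-\sigma u\big)_+\le\frac{(f-\pi(f))^2}{4\sigma u},
\]
and $|\pi(g)-\pi(f)|\le\sigma/(4u)\le r/4$. Truncation is $1$-Lipschitz, so $\Var_\pi(g)\le\sigma^2$. Combining these facts with \eqref{EqStat} and \eqref{EqD},
\begin{equation}\label{EqMoments}
|\tilde\pi(g)-\mu|\le2\eta D+\frac r4+b\le22r,\qquad
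\Var_{\tilde\pi}(g)\le\tilde\pi\big((g-\pi(g))^2\big)\le\sigma^2+2\eta D^2\le201r^2u^2.
\end{equation}

Let $\bar g=g-\tilde\pi(g)$. The variation measure $|\tilde P^t(x,\cdot)-\tilde\pi|$ has mass at most $2(\frac34)^t$ and is dominated by $\tilde P^t(x,\cdot)+\tilde\pi$. By Cauchy-Schwarz,
\[
\big(\tilde P^t\bar g(x)\big)^2\le2(\tfrac34)^t\big(\tilde P^t(\bar g^2)(x)+\tilde\pi(\bar g^2)\big).
\]
Integrating against $\tilde\pi$ gives $\|\tilde P^t\bar g\|_{L^2(\tilde\pi)}\le2(\frac34)^{t/2}\|\bar g\|_{L^2(\tilde\pi)}$. Let $\{Y_t\}$ be a stationary $\tilde P$-chain and let $Z'=k^{-1}\sum_{t=1}^kg(Y_t)$. Summing covariances gives $\Var(Z')\le27\Var_{\tilde\pi}(g)/k$. By \eqref{EqMoments}, $\E(Z'-\mu)^2\le Cr^2$.

Finally, couple $\tilde X_{t\tau}$ and $Y_t$ maximally at each step. They agree from a time $T$ onward, where $\P[T>t]\le(\frac34)^t$. By \eqref{EqD}, $|Z-Z'|\le DT/k\le10rT$. Hence $\E[(Z-\mu)^2\mid z]\le Cr^2$ with $C$ universal. Choose $C_0\geq 1$ with $C/C_0^2\le2^{-9}$. Markov's inequality and \eqref{EqPilot} finish the proof.
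\end{proof}

\begin{proof}[Proof of Lemma \ref{LemAll}]
By monotonicity, $W_{1/8}(r_j)\log2\le\int_{r_{j-1}}^{r_j}W_{1/8}(r)\,dr/r$. Summing over $j$ and using Lemma \ref{LemOne} bounds the cost.

Let $j\le L$. If $\mu\notin U_j$, then at least half of the indices $l\le j$ have $|Z_l-\mu|>C_0r_j\ge C_0r_l$. By independence and a union bound over subsets,
\[
\P[\mu\notin U_j]\le2^j(2^{-8})^{j/2}=8^{-j}.
\]
Let $G\geq1$ be the least index such that $\mu\in U_j$ for all $G\le j\le L+1$. It exists because $\mu\in U_{L+1}$. For $j\geq2$ the event $G=j$ forces $\mu\notin U_{j-1}$, so $\P[G=j]\le8^{1-j}$ for all $j\ge1$.

After the projection onto $U_G$, the error is at most the length of $U_G$. This is at most $2C_0r_G$, also when $G=L+1$. Later projections are onto intervals containing $\mu$, so they do not increase the error. Thus
\[
\E(\hat\mu-\mu)^2\le\sum_{j\ge1}4C_0^2\,4^jr_0^2\,8^{1-j}=32C_0^2r_0^2.\qedhere
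\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemHard}]
We treat each $i$ separately and drop the index. Write $\e_y$ for the point mass at $(y,0)$. Define $a$ by $1-a=4^{-1/(\tau-1/2)}$, so that
\[
a\le-\log(1-a)\le3/\tau,\qquad(1-a)^\tau<\tfrac14<(1-a)^{\tau-1}.
\]
For a finitely supported law $\nu$, let $K_\nu$ be the kernel that draws from $\nu$ with probability $a$ and otherwise stays put. Its worst-case distance to $\nu$ at time $t$ is $(1-a)^t$, so its mixing time is exactly $\tau$.

For the base instance, set $q=\sigma^2/4$ and
\[
\nu=q\e_0+(1-2q)\e_{1/2}+q\e_1,\qquad K=\tilde K=K_\nu.
\]
Under $\nu$, the function $f$ has mean $\frac12$ and variance $\sigma^2/8$, so Assumption \ref{AssMain} holds.

Let $\Delta=r/16$. We now build kernels $K',\tilde K'$ for the target $\frac12+\Delta$. Note that \eqref{EqKL} is trivial whenever $\tilde K'=\tilde K$. If $b\ge\Delta$, take $K'=\tilde K'=K$. Assume from now on that $b<\Delta$.

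\emph{Small shifts: $\Delta\le\sigma/8$.} We construct a law $\nu'$ with $\nu'(f)=\frac12+\Delta$, and write $\xi=\|\nu'-\nu\|_{\TV}$.
\begin{itemize}
\item If $\Delta\le\sigma^2/8=q/2$, let $\xi=\Delta$ and $\nu'=\nu+\xi(\e_1-\e_0)$. Then $\nu'((f-\frac12)^2)=\sigma^2/8$, and
\[
\KL(\nu\|\nu')=-q\log(1-\Delta^2/q^2)\le\frac{16\Delta^2}{3\sigma^2}.
\]
\item If $\Delta>\sigma^2/8$, let $\xi=16\Delta^2/\sigma^2\le\frac14$ and $\nu'=\nu+\xi(\e_{1/2+\Delta/\xi}-\e_{1/2})$. This is well defined, since $\Delta/\xi<\frac12$ and $1-2q\ge\frac12$. Then $\nu'((f-\frac12)^2)=3\sigma^2/16$, and
\[
\KL(\nu\|\nu')=(1-2q)\log\frac{1-2q}{1-2q-\xi}\le2\xi=\frac{32\Delta^2}{\sigma^2}.
\]
\end{itemize}
Take $K'=K_{\nu'}$, which satisfies \eqref{EqA2}. Its rows are within $a\xi\le3\xi/\tau$ of those of $K$. If $\eta\ge3\xi$, we may therefore take $\tilde K'=\tilde K$.

If $\eta<3\xi$, take $\tilde K'=K'$. Then $\eta<3\Delta$ in the first case, and $\sigma\sqrt\eta<7\Delta$ in the second. Either way $\eta\le3$ and $\beta<8\Delta<r$, so $i\in A_3(r)$. By joint convexity of $\KL$, and because $r\le2\sigma$, the left side of \eqref{EqKL} is at most
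\[
a\,\KL(\nu\|\nu')\le\frac{3r^2}{8\sigma^2\tau}\le\frac3\tau\min\Big(1,\frac{r^2}{\sigma^2}\Big)=\frac{3\kappa}{w(r)}.
\]

\emph{Large shifts: $\Delta>\sigma/8$.} Let $x^*=(\frac12+\Delta,v)$ be absorbing for $K'$. From $x\ne x^*$, let $K'$ jump to $x^*$ with probability $a$ and otherwise take a step of $K$. Since $v\ne0$, a step of $K$ never enters $x^*$ from elsewhere. So $K'$ has mixing time exactly $\tau$, and its stationary law, the point mass at $x^*$, satisfies \eqref{EqA2}. Every row of $K'$, including the row at $x^*$, is within $a\le3/\tau$ of the same row of $K$. If $\eta>3$, we may therefore take $\tilde K'=\tilde K$.

If $\eta\le3$, take $\tilde K'=K'$. Then $\beta\le b+\sqrt3\sigma<15\Delta<r$, so $i\in A_3(r)$. For $x\ne x^*$ we have $K'(x,\cdot)\ge(1-a)K(x,\cdot)$, so the left side of \eqref{EqKL} is at most $-\log(1-a)\le3/\tau$. This equals $3\kappa/w(r)$ because $r>\sigma$.
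\end{proof}

\begin{proof}[Proof of Lemma \ref{LemLP}]
Write $W_j=W_3(r_j)$, which is finite by \eqref{EqLP}. Call $j$ a \emph{record} if $r_jW_j\ge r_kW_k$ for all $1\le k\le j$. List the records as $1=j_1<\dots<j_n$, and put
\[
s_l=r_{j_l},\qquad V_l=W_{j_l},\qquad V_{n+1}=0,\qquad\lambda_l=V_l-V_{l+1}\ge0.
\]
If $j_l$ is the last record not exceeding $j$, then $W_j\le2^{j_l-j}V_l$. Therefore
\begin{equation}\label{EqRecords}
\sum_{j=1}^LW_j\le2\sum_lV_l=2\sum_ll\lambda_l\le2\sum_lj_l\lambda_l.
\end{equation}
We claim that, for every $i$,
\begin{equation}\label{EqDual}
\sum_{l\,:\,i\in A_3(s_l)}\frac{\lambda_l}{w_i(s_l)}\le3.
\end{equation}
Every $l$ in this sum has $V_l\le w_i(s_l)$. The indices with $s_l\ge\sigma_i$, if there are any, form a final segment $\{l_0,\dots,n\}$ on which $w_i(s_l)=\kappa_i\tau_i$. Their contribution telescopes to $V_{l_0}/w_i(s_{l_0})\le1$.

If other indices remain, let $l_1$ be the largest of them. For each remaining $l$, the record property gives
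\[
\frac{\lambda_l}{w_i(s_l)}\le\frac{V_ls_l^2}{\kappa_i\tau_i\sigma_i^2}
\le\frac{s_l}{s_{l_1}}\cdot\frac{V_{l_1}s_{l_1}^2}{\kappa_i\tau_i\sigma_i^2}
=\frac{s_l}{s_{l_1}}\cdot\frac{V_{l_1}}{w_i(s_{l_1})}\le\frac{s_l}{s_{l_1}}.
\]
These ratios sum to at most $2$, which proves \eqref{EqDual}.

Now multiply \eqref{EqLP} at $j=j_l$ by $\lambda_l$ and sum over $l$. By \eqref{EqDual}, $\sum_lj_l\lambda_l\le3\sum_im_i$. The lemma follows from \eqref{EqRecords}.
\end{proof}

\subsection{Proofs for Section \ref{SecMain}}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
The upper bound is Lemma \ref{LemAll} with $r_0=\epsilon/(6C_0)$.

For the lower bound, we may assume $128\epsilon<1$. Let $r_j=2^{j+6}\epsilon$ and $L=\max\{j:r_j\le1\}$. On the space of Lemma \ref{LemHard}, consider a procedure with expected cost at most $M<\infty$ and MSE at most $\epsilon^2$ on every instance. Let $\P_0$ be its law on the base instance. Let $m_i$ be its expected spending on kernel $i$ under $\P_0$, so that $\sum_im_i\le M$.

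For each $t$, the $\P_0$-law of the second coordinate of the $t$th queried point has countably many atoms. Choose $v\in(0,1]$ that is not an atom for any $t$. Let $\P_j$ be the law of the procedure on the alternative instance with parameters $r_j$ and $v$. By the choice of $v$, inequality \eqref{EqKL} applies $\P_0$-almost surely to every query. Consider the auxiliary randomness together with the first $t$ queries and their answers. By the chain rule, the divergence of its $\P_0$-law from its $\P_j$-law is at most
\[
D_j=\sum_{i\in A_3(r_j)}\frac{3m_i}{w_i(r_j)}.
\]

Let $E=\{|\hat\mu-\frac12|<r_j/32\}$. The two targets differ by $r_j/16$. By Markov's inequality, $\P_0[E^c]$ and $\P_j[E]$ are both at most $(32\epsilon/r_j)^2=4^{-j-1}$. The divergence of a Bernoulli$(y)$ law from a Bernoulli$(y')$ law is at least $y\log(1/y')-\log2$. Apply the data processing inequality to the event that $E$ occurs after at most $t$ queries, and let $t\to\infty$. This gives
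\[
D_j\ge\tfrac{15}{16}(j+1)\log4-\log2\ge j,\qquad1\le j\le L.
\]
Lemma \ref{LemLP}, applied to the numbers $3m_i$, now yields
\[
\J_3(128\epsilon)\le\log2\sum_{j=1}^LW_3(r_j)\le18M\log2\le13M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorRate}]
We have $b_n\le\beta_n\le(1+\tau)b_n$ and $w_n(r)\asymp n^{c_1}\max(n,r^{-2})$. The last expression is increasing in $n$, and equals $r^{-2/\rho}$ at $n=r^{-1/c_2}$.

For $r\le1$ and a large enough constant $C$, the index $n=\lceil Cr^{-1/c_2}\rceil$ lies in $A_{1/8}(r)$ as long as $n\le N$. Thus $\J_{1/8}(r)\le Cr^{-2/\rho}$ for $r\ge CN^{-c_2}$. Let $\epsilon$ be a large multiple of $M^{-\rho/2}+N^{-c_2}$. If $\epsilon\le1$, Theorem \ref{ThmMain} gives MSE at most $\epsilon^2$ within budget $M$. If $\epsilon>1$, the estimate $0$ does so.

Conversely, $\beta_n\le r$ forces $n\ge cr^{-1/c_2}$. So $W_3(r)\ge cr^{-2/\rho}$ for $r\le1$, and $W_3(r)=\infty$ for $r<b_N$. Suppose that MSE $\epsilon^2$ is attainable at cost $M$, with $\epsilon\le\frac1{256}$. Then $\J_3(128\epsilon)\le13M$, which implies both $\epsilon\ge cM^{-\rho/2}$ and $128\epsilon\ge b_N$. For $\epsilon>\frac1{256}$ the required bound is immediate, since $M,N\geq1$.
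\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSub}]
\emph{Concentration.} Let $Q\subset\Theta$ be a cube of side $s$ containing $\hat\theta$, and let $n\ge s^{-\alpha}$. Let $\pi_Q$ be the density on $Q$ proportional to $p(\theta)e^{n(\bar\ell(\theta)-\bar\ell(\hat\theta))}$. Some subcube of $Q$ of side $n^{-1/\alpha}$ contains $\hat\theta$, so the normalizing constant is at least $B^{-1}e^{-B}n^{-d/\alpha}$. Hence
\begin{equation}\label{EqConc}
\pi_Q(\theta)\le B^2e^Bn^{d/\alpha}e^{-n|\theta-\hat\theta|^\alpha/B},\qquad
\int|\theta-\hat\theta|^2\pi_Q(\theta)\,d\theta\le C_1n^{-2/\alpha},
\end{equation}
where $C_1=B^2e^B\int_{\mathbb R^d}|y|^2e^{-|y|^\alpha/B}dy$. Taking $Q=\Theta$ and $n=N$ gives
\begin{equation}\label{EqMode}
(\pi(f)-f(\hat\theta))^2\le C_1N^{-2/\alpha}.
\end{equation}
Now set
\[
\lambda=\max\big(1,(256C_1)^{\alpha/2}\big),\qquad\Gamma=2^dB^2e^B\lambda^{d/\alpha},\qquad\tau=\lceil2\Gamma\rceil.
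\]
For $n=\lambda s^{-\alpha}$, inequality \eqref{EqConc} shows that $\pi_Q$ gives mass at most $\frac1{16}$ to $\{|\theta-\hat\theta|>s/4\}$.

\emph{Mixing and perturbation.} Let $K_Q$ be defined like $\tilde K_Q$, but using all $N$ indices. It is a Metropolis kernel for $\pi_Q$ whose proposals cover $Q$. By \eqref{EqConc},
\[
K_Q(\theta,d\theta')\ge(2s)^{-d}\frac{\pi_Q(\theta')}{\sup\pi_Q}\,d\theta'\ge\Gamma^{-1}\pi_Q(\theta')\,d\theta'.
\]
So $K_Q^\tau(\theta,\cdot)$ is within $e^{-2}<\frac14$ of $\pi_Q$.

For $\theta,\theta'\in Q$, the numbers $\ell_i(\theta')-\ell_i(\theta)$ have mean square at most $4Bs^\gamma$. Their subsample mean is unbiased, and has variance at most $4Bs^\gamma/m$. The map $t\mapsto\min(1,e^t)$ is $1$-Lipschitz. If $m<N$, it follows that
\[
\|\tilde K_Q(\theta,\cdot)-K_Q(\theta,\cdot)\|_{\TV}\le n\sqrt{4Bs^\gamma/m}\le\frac1{8\tau}.
\]
If $m=N$, the two kernels coincide. So a run of $\tilde K_Q$ of length $\tau$ ends further than $s/4$ from $\hat\theta$ with probability at most $\frac1{16}+\frac14+\frac18=\frac7{16}$.

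\emph{Combining scales.} Suppose that $\hat\theta\in Q_j$. If more than half of the runs at stage $j$ end within $2^{-j-2}$ of $\hat\theta$, then so does their coordinatewise median, and $\hat\theta\in Q_{j+1}$. By Hoeffding's inequality, this fails with conditional probability at most $e^{-384(L-j)/128}\le8^{-(L-j)}$. The cubes are nested, so if $Q_j$ is the last one containing $\hat\theta$, then the center of $Q_L$ is within $2^{-j}$ of $\hat\theta$. Thus
\[
\E(\hat\mu-f(\hat\theta))^2\le4^{-L}+\sum_{j<L}4^{-j}8^{-(L-j)}\le2\cdot4^{-L}.
\]
A step at stage $j$ uses at most $2m\le C2^{j(2\alpha-\gamma)}$ evaluations. The total cost is therefore at most $C\sum_{j<L}(L-j)2^{j(2\alpha-\gamma)}\le C_22^{L(2\alpha-\gamma)}$. Choose the largest $L\geq 0$ for which this last bound is at most $M$. If there is none, take $L=0$, which costs nothing. Together with \eqref{EqMode}, this proves the upper bound.

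\emph{Lower bound.} Take $p=1$ and $\ell_i(\theta)=-(\theta-x_i)^2/2$ with $x_i\in\{0,1\}$. Assumption \ref{AssSub} holds with $B=2$ and $\hat\theta$ the sample mean. Let the $x_i$ be independent Bernoulli$(t)$, where $t\in\{\frac12,\frac12+h\}$ and $h=1/(4\sqrt M)$.

The algorithm sees at most $M$ data points, and each new one is an independent Bernoulli$(t)$ variable. The divergence between its two laws is thus at most $-\frac M2\log(1-4h^2)\le\frac16$. By Pinsker's inequality, their total variation distance is less than $\frac12$. So for one of the two values of $t$ we have $\P[|\hat\mu-t|\ge h/2]\ge\frac14$, and hence $\E(\hat\mu-t)^2\ge1/(256M)$.

By \eqref{EqMode} and $\E(\hat\theta-t)^2\le1/(4N)$, we have $\E(\pi(f)-t)^2\le C/N$. For $M\le cN$, the triangle inequality in $L^2$ gives $\E(\hat\mu-\pi(f))^2\ge1/(1024M)$. This is an average over data sets, so the bound holds for at least one of them.
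\end{proof}

\subsection{Proofs for Section \ref{SecOther}}

\begin{proof}[Proof of Proposition \ref{PropWarm}]
The proof of Lemma \ref{LemAll} uses only the conclusion of Lemma \ref{LemOne}, so it is enough to replace Algorithm \ref{AlgOne}. Drop the index $i$, and suppose that $b+\sigma\sqrt\eta\le r$ and $\eta\le\frac18$. With $u=\max(1,\sigma/r)$, we have $\eta\le u^{-2}$. Let $k=\lceil u^2/(512H)\rceil$. Start $\tilde K$ from $\nu$, and let $Z$ be the average of $f$ at times $0,\tau,\dots,(k-1)\tau$. This costs $\kappa\tau k\le2w(r)$.

Couple this run, maximally at each step, to a $K$-chain with the same starting point. The law of the $K$-chain is at most $H\pi$ at all times. So the two runs separate with probability at most $H(k-1)\tau\delta\le2^{-9}$. The law of the whole $K$-path is at most $H$ times the stationary path law. The corresponding average along it therefore has mean squared distance at most $3H\sigma^2/k\le1536H^2r^2$ from $\pi(f)$. By Markov's inequality, $\P[|Z-\mu|>1001Hr]\le2^{-8}$, as required.

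For the last claim, note that $\sigma_n\sqrt{\eta_n}=O(n^{-(1+c_2)/2})=O(b_n)$ when $c_2\le1$.
\end{proof}

\end{document}
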